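# THE MEMORY NEEDED TO COMBINE POLICIES IN POSITIVE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The model of this paper is that of Blackwell [3] and Strauch [15]. It has a Borel set $S$ of states and a Borel set $A$ of actions. If action $a$ is taken at $s$, the next state $s'$ is drawn from a Borel kernel $q(\cdot\mid s,a)$ and a Borel return $r(s,a,s')$ is collected. We write $I(\pi)(s)$ for the expected total return of a policy $\pi$ started at $s$. The problem is *positive bounded* if $r$ is non-negative and bounded and $v^*=\sup_\pi I(\pi)$ is bounded. A policy $\pi$ *$\epsilon$-dominates* $\sigma$ if $I(\pi)\ge I(\sigma)-\epsilon$ at every state, and *dominates* $\sigma$ if this holds with $\epsilon=0$.

Suppose that $k$ stationary policies are given and we want a single policy as good as all of them. We can look at the initial state, select the best of the $k$, and remember its name forever. In the discounted and negative cases nothing has to be remembered: it is enough to follow, at each stage, whichever policy is best from the current state ([15], Theorem 9.3 and its corollaries). Strauch showed by example that this routine can fail in the positive case. He asked whether that case has any analog of his Theorem 6.2, by which countably many Markov policies are $\epsilon$-dominated by one Markov policy. He also asked whether it satisfies his Theorem 6.3, by which a Markov policy is $\epsilon$-dominated by one whose first $N$ elements coincide.

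The purpose of this paper is to find exactly how much must be remembered in the positive case. Our policies may randomize and always know the stage. Everything else they know about the past is held in a memory with $m_t$ possible states at stage $t$. The main results are as follows.

(a) For Borel policies, remembering the name cannot be improved upon. If $m_t\ge k$ for all large $t$, any $k$ Markov policies can be dominated (Section 3). On the other hand, there is a problem with a compact state space, continuous data, $k$ actions and $v^*\le1$ which has the following property. If a Borel policy has $m_t<k$ for infinitely many $t$, then there are states from which it earns arbitrarily little while one of the $k$ constant policies earns arbitrarily close to $1$ (Section 7). The same holds for analytically measurable and limit measurable policies.

(b) For $k=2$ no measurability is needed. There are two stationary policies which no random Markov policy $\epsilon$-dominates, for any $\epsilon<1$. Theorems 6.2 and 6.3 of [15] both fail in the positive case (Section 5).

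(c) Assume the continuum hypothesis or Martin's axiom. Then every positive bounded problem has $\epsilon$-optimal universally measurable policies with two memory states (Section 8). Under either axiom, therefore, the number of memory states needed to $\epsilon$-dominate $k\ge2$ policies is $k$ for Borel policies and $2$ for universally measurable ones.

The lower bounds depend on requiring a guarantee at every one of uncountably many states. Stationary policies are $\epsilon$-optimal when $S$ is countable (Ornstein [14]), and almost everywhere for a given initial distribution (Frid [7]). They need not be $\epsilon$-optimal everywhere, as Ornstein showed, and as Blackwell and Ramakrishnan [4] showed for a Borel problem. The general existence theorems covering the positive case provide only semi-Markov policies, which remember the initial state ([2], Proposition 9.20; [16], Theorem 2.2). By (b), they cannot be strengthened to give Markov policies. For two-player games on countable spaces, Kiefer, Mayr, Shirmohammadi and Totzke [12] showed that a clock and a finite memory may be useless for reaching a goal. Here there is no opponent.

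The proof of (a) has three steps. First, a policy with any guarantee at all must do almost as well as the given policies on certain test states (Section 4). This develops Ornstein's device of building a state out of states that are nearly the worst for the policy. Second, we construct a finite maze that cannot be traversed in the required way with fewer than $k$ memory states (Section 6). Third, we turn the maze into test states whose losses have widely different sizes. The Galvin–Prikry theorem prevents a measurable policy from reading its own progress from those sizes, much as it prevents a finite Borel coloring of the shift graph [10].

As in [15], the letter P marks results about the positive bounded case.

**2. Definitions and notation.** A *policy with memory* consists of non-empty countable sets $M_1,M_2,\dots$ and the following conditional probabilities:

- the law of $\mu_1\in M_1$ given $s_1$;
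- for each $t$, the law of $a_t$ given $(s_t,\mu_t)$;
- for each $t$, the law of $\mu_{t+1}\in M_{t+1}$ given $(s_t,\mu_t,a_t,s_{t+1})$.

We put $m_t=|M_t|$, which may be infinite. The policies with $m_t=1$ for all $t$ are the random Markov policies. Without the word "random", a Markov policy is a sequence of functions from $S$ to $A$.

The *C-sets* form the smallest $\sigma$-field that contains the Borel sets and is closed under the Souslin operation. This is the limit $\sigma$-field of [2]. It contains the analytic sets and is preserved by Borel preimages. A policy with memory is called Borel, C-measurable or universally measurable according as its conditional probabilities are. For an infinite set $T$ of positive integers, $[T]$ is the space of its infinite subsets, with the product topology.

LEMMA 2.1. *If $[T]$ is partitioned into finitely many C-sets, there is an infinite $H\subset T$ such that $[H]$ lies in one of them.*

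For Borel sets this is the theorem of Galvin and Prikry [8]. By Ellentuck [6], it holds for sets with the Baire property in a certain finer topology, and those sets form a $\sigma$-field closed under the Souslin operation. See [9], Sections 19 and 29.

**3. Remembering a name is enough.**

THEOREM 3.1. P. *Let $\sigma^1,\dots,\sigma^k$ be Borel Markov policies, and suppose $m_t\ge k$ for all $t\ge t_0$. Then some non-random Borel policy with memory sizes $m_t$ dominates all of them.*

PROOF. Let $u^i_t(s)$ be the return of $\sigma^i$ from state $s$ at stage $t$, and let $w_t=\max_i u^i_t$. At a stage $t<t_0$, act as $\sigma^i$ does, where $i$ is the first index attaining $w_t(s_t)$. The conditional expectation of the immediate return plus $w_{t+1}(s_{t+1})$ is then at least $w_t(s_t)$. At stage $t_0$, store the first index attaining $w_{t_0}(s_{t_0})$, and follow that policy from then on. The total return is at least $w_1$. □

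**4. The tree problem.** Fix $k\ge2$ and let $A=\{1,\dots,k\}$. A *node* is a finite word over $A$. A *tree* assigns to each node a label $(g,p)$ with $g,p\ge0$ and $g+p\le1$. The trees form a compact metrizable space $X$. For a tree $x$ and $a\in A$, let $x^a$ be the subtree at the node $a$.

The *tree problem with $k$ actions* has state space $X\cup\{\partial\}$, where $\partial$ is isolated and absorbing and gives no return. If the root of $x$ has label $(g,p)$ and we take action $a$, we receive $g$. We then move to $x^a$ with probability $p$, and to $\partial$ otherwise. The return function is continuous, the law of motion is weakly continuous, and $v^*\le1$. Only countably many states are accessible from a given one, so even a non-measurable policy has a well defined return.

Let $u_a$ be the return of the policy that always takes action $a$. We say that $\pi$ *fails completely* if for some $a\in A$
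$$\sup_{x\in X}\,[u_a(x)-I(\pi)(x)]=1 .$$

Write $[g,p;x]$ for the tree with root label $(g,p)$ whose $k$ subtrees all equal $x$. To *delay* $x$ by $n$ stages is to apply $x\mapsto[0,1;x]$ to it $n$ times.

Suppose that trees $z^a_t$ have been chosen for $a\in A$ and $t\ge2$. A *test at stage $t$* is a tree $y$ together with a set $E$ of nodes, none extending another, such that

(i) the subtree at each $e\in E$ is $z^a_{t+|e|}$ for a specified $a$, called the type of $e$;

(ii) $g=0$ at every node that has no initial segment in $E$.

The test has *cost at most $\ell$* if, for some $a$, the constant policy $a$ reaches a node of type $a$ with probability at least $1-\ell$. Given a policy with memory, let $W(\mu)$ be the probability that it reaches a node of $E$ when it is in state $y$ at stage $t$ with memory $\mu$.

LEMMA 4.1. *Let $\pi$ be a policy with memory, measurable or not, which does not fail completely. There are trees $z^a_t$, a constant $K$, and numbers $\delta_t\downarrow0$ such that every test at a stage $t\ge2$ with cost at most $\ell$ satisfies*
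$$1-\sup_{\mu\in M_t}W(\mu)\le K(\delta_t+\ell).$$

PROOF. Let $J_t(x)$ be the supremum over $\mu\in M_t$ of the return of $\pi$ from stage $t$ onward, given state $x$ and memory $\mu$. For $0\le c<1$ put
$$h^a_t(c)=\inf\{J_t(x): u_a(x)\ge c\}.$$
This is non-decreasing in $c$, and a tree with root label $(c,0)$ shows that $0\le h^a_t(c)\le c$. We have $u_a([g,p;x])=g+pu_a(x)$ and $J_t([g,p;x])\le g+pJ_{t+1}(x)$. Taking $(g,p)=(\theta,1-\theta)$ with $\theta=(c'-c)/(1-c)$ gives
$$h^a_t(c')\le h^a_{t+1}(c)+\frac{c'-c}{1-c},\qquad 0\le c\le c'<1. \tag{4.1}$$
The case $c'=c$ shows that $h^a_t$ increases with $t$ to a limit $h^a$. By (4.1), $h^a$ is continuous on $[0,1)$. Also $h^a(0)=0$.

If some $h^a$ vanished identically, so would $h^a_1$. Since $I(\pi)\le J_1$, the policy would then fail completely. Hence, by the intermediate value theorem, there are $\gamma>0$ and $c_a\in(0,1)$ with $h^a(c_a)=\gamma$ for every $a$. Put
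$$\delta_t=\frac1t+\max_a\,[\gamma-h^a_{t-1}(c_a)],\qquad C=\max_a\frac1{1-c_a}.$$
Since $h^a_t(c_a)\le\gamma$, we can choose $z^a_t$ with $u_a(z^a_t)\ge c_a$ and $J_t(z^a_t)\le\gamma+\delta_t$.

Let $y$ be a test at stage $t$ with cost at most $\ell$. We may assume $\ell\le1$. Nothing is earned before $E$ is reached, so
$$J_t(y)\le(\gamma+\delta_t)\sup_\mu W(\mu).$$
For some $a$ we have $u_a(y)\ge(1-\ell)c_a$, and therefore by (4.1)
$$J_t(y)\ge h^a_t((1-\ell)c_a)\ge h^a_{t-1}(c_a)-C\ell\ge\gamma-\delta_t-C\ell .$$
The lemma follows with $K=(2+C)/\gamma$. □

**5. Markov policies.** The tests in this section are copies of Example 9.1 of [15], with delays inserted.

THEOREM 5.1. P. *In the tree problem with two actions, every random Markov policy, measurable or not, fails completely.*

PROOF. Suppose $\pi$ does not, and apply Lemma 4.1. Put $\ell_j=2^{-j^2}$, and choose stages $2\le t_1<t_2<\cdots$ with $\delta_{t_j}\le\ell_{j+1}$. Let $a_j=1$ for odd $j$ and $a_j=2$ for even $j$.

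Define trees $y_j$ as follows. The root has label $(0,1)$. Action $a_j$ leads to $[0,1-\ell_j;z^{a_j}_{t_j+2}]$. The other action, which is $a_{j+1}$, leads to $y_{j+1}$ delayed by $t_{j+1}-t_j-1$ stages. These rules determine all labels, by induction on depth.

The tree $y_j$ is a test at stage $t_j$, and the constant policy $a_{j+1}$ shows that its cost is at most $\ell_{j+1}$. The probability $W_j$ associated with it therefore satisfies
$$1-W_j\le2K\ell_{j+1}. \tag{5.1}$$
Let $p_j$ be the probability that $\pi$ takes action $a_j$ in state $y_j$ at stage $t_j$. Then $1-W_j\ge p_j\ell_j$, so (5.1) gives $p_j\le K4^{-j}$. Consequently $W_j\le\sum_{i\ge j}p_i\to0$. This contradicts (5.1). □

Thus Theorem 6.2 of [15] fails in the positive case, already for two stationary policies. In particular, this problem has no $\epsilon$-optimal random Markov policy for $\epsilon<1$. Theorem 6.3 of [15] also fails, with $N=2$.

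COROLLARY 5.1. P. *There is a two-action problem with $v^*\le1$ and a Borel Markov policy $\pi$ such that no Markov policy whose first two elements coincide $\epsilon$-dominates $\pi$, for any $\epsilon<1$.*

PROOF. Besides $\partial$, take states $(x,n)$, $\langle x,x'\rangle$ and $\langle x,x'\rangle^-$, where $x,x'\in X$ and $n\ge0$. The state $(x,n)$ behaves like $x$, with $n$ increasing by one at each move. The other states give no return. From $\langle x,x'\rangle^-$ we move to $\langle x,x'\rangle$. From there, action 1 leads to $(x,0)$ and action 2 leads to $(x',0)$.

At $\langle x,x'\rangle$, let $\pi$ take action 1 at stage 1 and action 2 at later stages. At $(x,n)$ and stage $t$, let it take action 1 if $t-n=2$ and action 2 otherwise. Then $\pi$ earns $u_1(x)$ from $\langle x,x'\rangle$ and $u_2(x')$ from $\langle x,x'\rangle^-$.

Suppose that $\sigma$ has equal first two elements and $\epsilon$-dominates $\pi$. Let $V_t(x)$ be its return from $(x,0)$ at stage $t$. Each $V_t$ is the return of a Markov policy in the tree problem. Taking $x=x'$ shows that $V_2\ge u_1-\epsilon$ and $V_3\ge u_2-\epsilon$. By Theorem 5.1, therefore, $\sup(u_2-V_2)=\sup(u_1-V_3)=1$.

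Choose $x$ and $x'$ so that $u_1(x)$ and $u_2(x')$ exceed $(1+\epsilon)/2$, while $V_3(x)$ and $V_2(x')$ are less than $(1-\epsilon)/2$. If $\sigma$ takes action 1 at $\langle x,x'\rangle$ in the first two stages, it falls short by more than $\epsilon$ from $\langle x,x'\rangle^-$. If it takes action 2, it falls short by more than $\epsilon$ from $\langle x,x'\rangle$. □

**6. A finite maze.** A *maze* has a finite set of vertices and a finite set of colors. One edge of each color issues from each vertex. An edge either leads to a vertex or is an *exit*, and each edge has a non-negative integer *level*.

A walk is *admissible* if its first edge has level $0$ and each later edge has level at most one more than the highest level before it. In such a walk the levels make their first appearances in the order $0,1,2,\dots$.

Keep $k$ fixed and put $R=k^2$. We construct mazes $G_1,\dots,G_k$. The maze $G_j$ has $j$ colors and highest level $d_j$, and its exits are exactly its edges of level $d_j$.

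The maze $G_1$ has one vertex and one edge, an exit of level $d_1=0$.

Suppose $G_{j-1}$ has been constructed and has $L$ vertices. Arrange $j$ colors in a cycle, and write $c^+$ for the successor of $c$. For each color $c$, take $R$ disjoint copies of $G_{j-1}$ colored with the colors other than $c$. These copies make up the *wing* $c$. List its vertices, one copy after another, as $x_{c,1},\dots,x_{c,RL}$, and call $x_{c,1}$ its *door*. The maze $G_j$ is the union of the $j$ wings, with two changes.

1. Every exit of every copy in wing $c$ now leads to the door of wing $c^+$. It keeps its color and level.
2. A new edge of color $c$ and level $d_{j-1}+i$ issues from $x_{c,i}$. It leads to $x_{c,i+1}$ if $i<RL$, and is an exit if $i=RL$.

Thus $d_j=d_{j-1}+RL$. The edges issuing from any one vertex have distinct levels.

LEMMA 6.1. *In $G_j$, the walk that follows a single color from any vertex ends with an exit. For each vertex, at least one of these walks is admissible.*

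PROOF. This is clear for $j=1$. Let $j>1$. By induction, a walk of color $b$ in a wing $c\ne b$ leaves its copy by an edge of level $d_{j-1}$ and arrives at the next door. It continues in this way, on edges of level at most $d_{j-1}$, until it reaches the door of wing $b$. It then takes edges of levels $d_{j-1}+1,\dots,d_j$ in order. A walk of color $b$ starting in wing $b$ also reaches an exit.

Given a vertex, choose a color whose walk is admissible in its copy of $G_{j-1}$. By the description above, the whole walk in $G_j$ is admissible. □

Now let $M$ be a set of $m$ memory states. A *position* is a pair $(v,\mu)$, where $v$ is a vertex of $G_k$ and $\mu\in M$. A *move* from $(v,\mu)$ consists of an edge issuing from $v$ and, unless the edge is an exit, a new memory state. It leads to the corresponding new position, and its level is the level of its edge.

Let $\mathcal L$ be a set of moves. An *$\mathcal L$-path* is a finite sequence of consecutive moves in $\mathcal L$. Call a position *good* if every $\mathcal L$-path from it follows an admissible walk and some $\mathcal L$-path from it ends with an exit.

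LEMMA 6.2. *If every vertex of $G_k$ occurs in a good position, then $m\ge k$.*

PROOF. Suppose $m<k$. Call an edge $e$ issuing from $v$ *critical* if, for some $\mu$, it has the highest level among the edges used by moves of $\mathcal L$ from $(v,\mu)$. At most $m$ edges issuing from $v$ are critical.

A *block of order $j$* is one of the copies of $G_j$ occurring in the construction of $G_k$, with its own edges, including its former exits. We prove by induction on $j$:

> Every block of order $j$ has a vertex at which all $j$ edges of the block are critical.

For $j=k$ this is a contradiction.

Let $B$ be a block of order $j$. Edges of level less than $d_j$ issuing from vertices of $B$ stay in $B$. Edges issuing from these vertices and not belonging to $B$ have level greater than $d_j$.

Take a good position in $B$, and a shortest $\mathcal L$-path from it whose last move has level at least $d_j$. By minimality, no two of its moves issue from the same position. By admissibility, it uses only edges of $B$, and the levels $0,\dots,d_j$ first appear on it in order. The edge at each first appearance is critical. Indeed, a move of higher level from the same position would produce an inadmissible $\mathcal L$-path from our good position. This settles the case $j=1$.

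Let $j>1$. Each time the path passes from one wing of $B$ to another, it arrives at a door. There are only $jm<R$ positions at these doors, so this happens fewer than $R$ times.

Divide the levels $d_{j-1}+1,\dots,d_j$ into $R$ consecutive groups of $L$ levels. To each group corresponds the part of the path running from the first appearance of its lowest level to the first appearance of its highest. These $R$ parts are disjoint, so the moves of one of them, say the $i$th, all issue from a single wing $c$.

It follows that the edge of color $c$ is critical at every vertex of the $i$th copy in wing $c$. That copy is a block of order $j-1$. By induction it has a vertex at which the other $j-1$ edges of $B$ are critical as well. □

**7. Fewer than $k$ memory states are not enough.**

THEOREM 7.1. P. *In the tree problem with $k$ actions, let $\pi$ be a C-measurable policy with memory such that $m_t<k$ for infinitely many $t$. Then $\pi$ fails completely.*

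PROOF. Suppose not, and take $z^a_t$, $K$ and $\delta_t$ from Lemma 4.1. Identify the colors of $G_k$ with the actions. Let $V$ be the vertex set of $G_k$, and put $d=d_k$.

There are $m<k$ and an infinite set $T$ of stages such that $m_t=m$ for $t\in T$. Identify these sets $M_t$ with one set $M$, and let $\Lambda$ be the total number of moves. After thinning $T$, we may assume that
$$\sum_{n\in T}\frac1n<\frac1{2\Lambda}. \tag{7.1}$$
We shall extract from $\pi$ a set of moves that contradicts Lemma 6.2.

*The tests.* A *list* is a set $N=\{n_0<n_1<\cdots\}\in[T]$. We say that $n_i$ is in *place* $i$, and we put $t(N)=n_{d+1}$. Edges act on lists as follows.

- An edge of level $j\ge1$ has *toll* $1/n_{d+1-j}$. An edge of level $0$ has toll $0$.
- An edge of level $j<d$ replaces $N$ by $N'=N\setminus\{n_{d-j},\dots,n_{d+1}\}$.

Note that $t(N')=n_{d+j+3}\ge t(N)+2$.

For $v\in V$ and a list $N$, define a tree $y(v,N)$ with root label $(0,1)$. Let $e$ be the edge of color $a$ issuing from $v$, and let $\theta$ be its toll. The subtree for action $a$ is $[0,1-\theta;x]$, where

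- $x=z^a_{t(N)+2}$ if $e$ is an exit;
- $x$ is $y(v',N')$ delayed by $t(N')-t(N)-2$ stages, if $e$ leads to $v'$.

These rules determine all labels, by induction on depth. Each label is a locally constant function of $N$, so $N\mapsto y(v,N)$ is continuous. The tree $y(v,N)$ is a test at stage $t(N)$.

We shall use the following observation, which is immediate by induction on the length of a walk.

> (∗) Start with the list $N$ and follow a non-empty walk whose highest level is $j<d$. Afterwards, places $0,\dots,d-j-1$ still hold $n_0,\dots,n_{d-j-1}$, and all later places hold numbers at least $n_{d+2}$.

The first assertion also holds for the empty walk, with $j=-1$.

By (∗), each toll on an admissible walk is at most $1/n_{d+2}$. The admissible walk provided by Lemma 6.1 has at most $|V|$ edges. Hence $y(v,N)$ has cost at most $|V|/n_{d+2}$. Writing $W(v,\mu,N)$ for the probability associated with this test, we obtain from Lemma 4.1
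$$1-\max_{\mu\in M}W(v,\mu,N)\le K\Big(\delta_{n_{d+1}}+\frac{|V|}{n_{d+2}}\Big). \tag{7.2}$$

*The induced chain.* Run $\pi$ from $y(v,N)$ at stage $t(N)$ with memory $\mu$, suppressing the transitions to $\partial$. It selects an edge. Unless this is an exit, it arrives at $y(v',N')$ at stage $t(N')\in T$ with some memory $\mu'\in M$. In this way $\pi$ defines a Markov chain on triples $(v,\mu,N)$. Each step of the chain is a move, and the chain stops at an exit. We have
$$W(v,\mu,N)=E\Big[\,1\{\text{the chain exits}\}\prod(1-\text{toll})\Big], \tag{7.3}$$
where the product is over the moves made.

Let $\tau$ be a move and let $-1\le j\le d-1$. Start the chain with list $N$ at the position from which $\tau$ issues. Let $\Phi_j(\tau,N)$ be the probability that it makes the move $\tau$ at some step, all earlier moves having level at most $j$.

This is a C-measurable function of $N$. It is built by countable sums and finite products from values of the conditional probabilities of $\pi$, taken at stages that are locally constant in $N$ and at states that are continuous in $N$. By Lemma 2.1 there is an infinite $H\subset T$ such that each of the finitely many inequalities
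$$\Phi_j(\tau,N)>\frac1{n_{d-j-1}} \tag{7.4}$$
holds either for all $N\in[H]$ or for none. Let $\mathcal L$ be the set of moves $\tau$ for which (7.4) holds on $[H]$ for every $j$. If the chain starts with a list in $[H]$, all its later lists are in $[H]$.

*Moves outside $\mathcal L$ are improbable.* Start the chain at any position with a list in $[H]$. Let $\tau\notin\mathcal L$, and choose $j$ for which (7.4) fails. Cut the sequence of moves into phases, ending a phase after each move of level greater than $j$.

The number $n$ in place $d-j-1$ does not change before the end of a phase. The move that ends the phase either deletes this number or is an exit. Different phases therefore have different numbers $n\in H$.

Apply the strong Markov property at the first time in a phase when the chain is at the position from which $\tau$ issues. The conditional probability that $\tau$ is made in that phase is at most $1/n$. So the probability that $\tau$ is ever made is at most $\sum_{n\in H}1/n$. By (7.1),
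$$P(\text{some move outside }\mathcal L\text{ is made})<\tfrac12 . \tag{7.5}$$

*Every vertex occurs in a good position.* Fix $v$. Let $n_0,\dots,n_d$ be the first $d+1$ elements of $H$, and consider lists in $[H]$ that begin with them. By (7.2) and the finiteness of $M$, there are a single $\mu$ and a sequence of such lists, with $n_{d+1}\to\infty$, along which
$$W(v,\mu,N)\to1. \tag{7.6}$$
By (7.3), (7.5) and (7.6), some $\mathcal L$-path from $(v,\mu)$ ends with an exit.

Suppose that some $\mathcal L$-path $\tau_1,\dots,\tau_b$ from $(v,\mu)$ is inadmissible. Let $j_i$ be the highest level among $\tau_1,\dots,\tau_i$, and put $j_0=-1$. After truncating the path, we may assume that $\tau_b$ has level at least $j_{b-1}+2$. No earlier move is an exit, so $j_{b-1}\le d-1$.

Start the chain at $(v,\mu,N)$, where $N$ is one of our lists. Consider the event that its moves begin with $b$ consecutive stretches of the following kind: the $i$th stretch ends with its first occurrence of $\tau_i$, and its other moves have level at most $j_{i-1}$.

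When the first $i-1$ stretches have occurred, the chain is at the position from which $\tau_i$ issues, and the highest level so far is $j_{i-1}$. By (∗), place $d-j_{i-1}-1$ holds its original number, which is at most $n_d$. By (7.4), the $i$th stretch then occurs with conditional probability greater than $1/n_d$. So the event has probability at least $n_d^{-b}$.

On this event, the toll of the last move $\tau_b$ is read from a place numbered at most $d-j_{b-1}-1$. By (∗), that toll is at least $1/n_d$. Hence (7.3) gives
$$1-W(v,\mu,N)\ge n_d^{-b-1}.$$
Neither $n_d$ nor $b$ varies along our sequence of lists, so this contradicts (7.6).

Thus $(v,\mu)$ is good. Since $v$ was arbitrary, Lemma 6.2 gives $m\ge k$, a contradiction. □

Theorems 3.1 and 7.1 together give

COROLLARY 7.1. P. *Let $k\ge2$ and $0\le\epsilon<1$. For a sequence of memory sizes $m_1,m_2,\dots$ the following are equivalent.*

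(a) *$m_t\ge k$ for all but finitely many $t$.*

(b) *In every positive bounded problem, any $k$ Borel Markov policies are dominated by a non-random Borel policy with these memory sizes.*

(c) *In every positive bounded problem with $v^*\le1$, any $k$ Borel stationary policies are $\epsilon$-dominated by a possibly random C-measurable policy with these memory sizes.*

**8. Universally measurable policies.** Let $\mathrm{add}(\mathcal N)$ be the least number of Lebesgue null sets whose union is not null. Let $\mathfrak b$ be the least size of a family of integer sequences that no single sequence eventually dominates. These cardinals are equal under the continuum hypothesis, under Martin's axiom, and whenever $\mathfrak b=\aleph_1$ (see [1]).

For any probability $p$ on a Borel set, a union of fewer than $\mathrm{add}(\mathcal N)$ $p$-measurable sets is $p$-measurable. Indeed, outside a countable subunion of maximal measure, each of the sets is null.

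The next proof patches together partial solutions along a well-ordering, as Miller [13] does for colorings. The use of one bit together with blocks of stages is related to [11]. The final verification is that the policy is nearly thrifty and is equalizing, in the sense of Dubins and Savage [5].

THEOREM 8.1. P. *Assume $\mathrm{add}(\mathcal N)=\mathfrak b$. For every positive bounded problem and every $\epsilon>0$, there is a non-random universally measurable policy $\pi$ with two memory states such that $I(\pi)\ge v^*-\epsilon$.*

PROOF. We may assume $v^*\le1$ and $\epsilon<1$. For a function $f$ from $S$ to $A$ put
$$T_fu(s)=\int[r(s,f(s),s')+u(s')]\,q(ds'\mid s,f(s)),$$
and let $Uu=\sup_{a\in A}T_au$. We use the following facts from [2], Chapters 7 and 9. The operator $U$ preserves bounded upper semianalytic functions. For such a function $u$ and any $\eta>0$, there is a universally measurable $f$ with $T_fu\ge Uu-\eta$. The function $v^*$ is upper semianalytic, $Uv^*=v^*$, and $U^n0\uparrow v^*$. In particular, $v^*(s_n)$ is a supermartingale under every policy.

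Put $\eta_t=\epsilon2^{-t}/3$ and $w_{t,n}=U^n((1-\eta_t)v^*)$. Since $r\ge0$,
$$\max\{(1-\eta_t)v^*,\;U^n0\}\le w_{t,n}\le v^*.$$
For $t,n\ge1$ choose universally measurable $e_t$ and $f_{t,n}$ with
$$T_{e_t}v^*\ge v^*-\eta_t,\qquad T_{f_{t,n}}w_{t,n-1}\ge w_{t,n}-\eta_t^2\,2^{-n}.$$
Let $F$ be the countable family of these functions.

*Schedules.* A *schedule* is an infinite set $D$ of stages containing $1$. Its *intervals* are the sets $[t,t')$, where $t<t'$ are consecutive elements of $D$. Let $\sigma^D$ be the Markov policy that uses $f_{t,t'-n}$ at each stage $n$ of the interval $[t,t')$.

Start $\sigma^D$ at state $s$ and stage $t$, and let $\rho$ be its expected return during this interval. Then
$$\rho+(1-\eta_t)Ev^*(s_{t'})\ge w_{t,t'-t}(s)-\eta_t^2,\qquad \rho+Ev^*(s_{t'})\le v^*(s).$$
Subtracting gives
$$\eta_t\,Ev^*(s_{t'})\le(v^*-U^{t'-t}0)(s)+\eta_t^2. \tag{8.1}$$
Let $L^D_n(s)$ be the decreasing limit of $Ev^*(s_i)$ as $i\to\infty$, when $\sigma^D$ is started at state $s$ and stage $n$.

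Take an unbounded family $\{\varphi_\alpha:\alpha<\mathfrak b\}$ of strictly increasing sequences beginning with $1$, and let $D_\alpha$ be the range of $\varphi_\alpha$. We claim:

> (∗∗) For every probability $\nu$ on $S$, there is an $\alpha$ such that $L^{D_\alpha}_n=0$ $\nu$-almost everywhere for every $n$.

Fix $t$. Only finitely many laws of $s_t$ arise by starting with $\nu$ at a stage $n\le t$ and using some $\sigma^D$ with $t\in D$. Choose an increasing function $\Psi$, with $\Psi(t)>t$, such that $v^*-U^{\Psi(t)-t}0$ has integral at most $\eta_t^2$ under each of these laws.

By (8.1), an interval with $t\ge n$ and $t'\ge\Psi(t)$ gives $Ev^*(s_{t'})\le2\eta_t$. So it is enough that $D_\alpha$ have infinitely many intervals with $t'\ge\Psi(t)$. If it has only finitely many, then $\varphi_\alpha(i)\le\Psi^i(i)$ for all large $i$, where $\Psi^i$ is the $i$th iterate. This cannot hold for every $\alpha$, which proves (∗∗).

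*An index that cannot increase.* Let $Q$ be a mixture, with positive weights, of the kernels $q(\cdot\mid s,f(s))$ for $f\in F$. Put
$$Z_\alpha=\{(n,s): Q^iL^{D_\alpha}_{n+i}(s)=0\text{ for all }i\ge0\}.$$
These sets are universally measurable. If $(n,s_n)\in Z_\alpha$ and a function in $F$ is used at stage $n$, then $(n+1,s_{n+1})\in Z_\alpha$ almost surely.

Given a probability $p$ on $S$, apply (∗∗) to $\nu=\sum_{i\ge0}2^{-i-1}pQ^i$. We obtain an $\alpha$ such that $(n,s)\in Z_\alpha$ for all $n$ and $p$-almost all $s$. Taking $p$ degenerate shows that
$$\alpha(n,s)=\min\{\alpha:(n,s)\in Z_\alpha\}$$
is defined everywhere.

For each $p$, this index is almost surely bounded by an ordinal less than $\mathfrak b=\mathrm{add}(\mathcal N)$. By the remark preceding the theorem, $\{s:\alpha(n,s)\in Y\}$ is universally measurable for every set $Y$ of ordinals. The same argument on $S\times S$ applies to $\{(s,s'):\alpha(n,s)=\alpha(n+1,s')\}$.

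*The policy.* Write $\alpha_n=\alpha(n,s_n)$. The two memory states are *on* and *off*. The memory is on at stage $n$ if $n\in D_{\alpha_n}$, or if it was on at stage $n-1$ and $\alpha_n=\alpha_{n-1}$. When it is on, $\pi$ acts as $\sigma^{D_{\alpha_n}}$ does. When it is off, $\pi$ uses $e_n$. Since $F$ is countable, the preceding paragraph shows that $\pi$ is universally measurable.

Almost surely the ordinals $\alpha_n$ do not increase. Hence they are eventually constant, and the memory is eventually always on. Fix $n$ and condition on the history up to stage $n$. On the event that the index is constant and the memory is on from stage $n$ onward, the process agrees with one governed by $\sigma^{D_{\alpha_n}}$. Under that policy, $v^*(s_i)$ is a non-negative supermartingale whose mean tends to $0$, so it tends to $0$ almost surely. Taking the union over $n$, we find that $v^*(s_i)\to0$ almost surely under $\pi$. Therefore
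$$Ev^*(s_i)\to0. \tag{8.2}$$

It remains to bound the losses. If the memory is on at stage $n$, let $[t,t')$ be the interval of $D_{\alpha_n}$ containing $n$. The memory has then been on, with the same index, since stage $t$. In this case put
$$Y_n=w_{t,t'-n}(s_n),\qquad Y'_{n+1}=w_{t,t'-n-1}(s_{n+1}),\qquad \xi_n=\eta_t^2\,2^{-(t'-n)}.$$
If the memory is off, put $Y_n=v^*(s_n)$, $Y'_{n+1}=v^*(s_{n+1})$ and $\xi_n=\eta_n$.

Let $r_n$ be the return at stage $n$. The conditional expectation of $r_n+Y'_{n+1}$ is at least $Y_n-\xi_n$. Along any history at most one interval is begun at each stage, so
$$\sum_n\xi_n\le\sum_t(\eta_t^2+\eta_t)\le2\epsilon/3.$$

Also $Y_{n+1}\ge Y'_{n+1}-\eta_{n+1}$. The two variables are equal if the same interval continues. Otherwise $Y_{n+1}\ge(1-\eta_{n+1})v^*(s_{n+1})$, while $Y'_{n+1}\le v^*(s_{n+1})$. Similarly $Y_1\ge v^*(s_1)-\eta_1$. Summing these inequalities and using $Y_i\le v^*(s_i)$, we obtain
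$$E\sum_{n<i}r_n+Ev^*(s_i)\ge v^*(s_1)-\epsilon .$$
Together with (8.2), this proves the theorem. □

**9. Additional comments.** Theorem 5.1 shows that the two memory states in Theorem 8.1 cannot be reduced to one. Theorem 8.1 shows in turn that for $k\ge3$ the usual axioms of set theory, if consistent, cannot extend Theorem 7.1 to universally measurable policies. We do not know whether Theorem 8.1 holds without an additional axiom.

Measurability enters the proof of Theorem 7.1 only through Lemma 2.1, applied to one finite partition. The theorem therefore holds for any policy for which that partition has an infinite homogeneous set.

Finally, the proof takes the best memory state each time a test begins. The conclusion of Theorem 7.1 thus remains true if the initial memory state is an arbitrary function of the initial state, measurable or not.
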